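# Matrix-Valued Nevanlinna–Pick Interpolation with Complexity Constraint: An Elementary Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blomqvist, Lindquist and Nagamune parameterized a class of matrix-valued positive real interpolants of bounded complexity by means of a pair of dual optimization problems. We give a short proof of their main theorems, for data with a positive definite Pick matrix and a scalar weight that is positive on the unit circle. Existence is obtained by maximizing a smooth function over one compact set, chosen in advance inside the positive cone. No analysis on the boundary of the cone and no global inverse function theorem is needed. Three details of the original statements require correction. In particular, the parameterization is one-one only after normalization and cancellation of common factors.

## 1. Introduction

In robust control and spectral estimation, an analytic interpolant determines a controller or a filter, and so its degree matters. Blomqvist, Lindquist and Nagamune [1] showed that, for positive matrix-valued data, each positive scalar pseudo-polynomial $P$ selects exactly one interpolant whose real part is $PQ^{-1}$, with $Q$ a positive matrix pseudo-polynomial. This density maximizes a weighted entropy, while $Q$ minimizes a dual functional and depends smoothly on the data. Their result extends the scalar theory of [10, 3, 2].

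The main difficulty is the existence of $Q$, for which there are two established routes. The variational route [3, 2, 1, 8] extends the dual functional to the closed cone $Q\ge0$, where its integrand is singular. One proves lower semicontinuity and compactness of sublevel sets, and then excludes a boundary minimum by an infinite directional derivative.

The topological route studies the map from $Q$ to the moments of $PQ^{-1}$. One controls sequences that tend to infinity or to the boundary, and concludes by continuation [11] or by a global inverse function theorem [4, 5, 9]. The shortest proof known to us is of this kind. It is given in [14, Section 2.1], with properness taken from [9], and in the scalar case in [12, Section 3].

The proof in this paper never approaches the boundary. We fix a number $\varepsilon>0$ from the data and maximize $\int P\log\det Q$ over the normalized $Q$ satisfying $Q\ge\varepsilon I$. A single comparison, with the identity matrix, shows that the constraint $Q\ge\varepsilon I$ is inactive. A multiple of the maximizer therefore solves the moment equations. Semicontinuity, growth estimates for the dual functional, properness and global inversion all drop out. What remains is the extreme value theorem and a first derivative.

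The ingredients have precedents. The divergence of $\int d\theta/|\theta|$ underlies the boundary arguments of Byrnes and Lindquist; see [12, Remark 3.6]. Compact sections of the cone appear in [12, Proposition 2.6], and, to our recollection, the scalar logarithmic integral is maximized over such a section in [6]. Our first-order inequality is of the type used by Kiefer and Wolfowitz [13], and auxiliary constraints that prove inactive are familiar from the calculus of variations. The calculations in Sections 5.2 and 5.3 are standard. Our contribution is the existence argument of Section 5.1, which we have not found in the literature.

The paper is organized as follows. Section 2 presents an example, and Section 3 restates the interpolation problem as a moment problem. Section 4 contains the main theorems and explains the corrections to [1]. The proofs are given in Section 5.

## 2. A motivating example from covariance extension

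Given a square matrix $C$, we seek a function $F$ with positive real part in the unit disc such that

$$F(0)=I,\qquad F'(0)=2C. \tag{2.1}$$

If $\|C\|<1$, one solution is $F(z)=(I+zC)(I-zC)^{-1}$. On the unit circle its real part is $Q^{-1}$, where

$$Q(z)=(I-zC)(I-C^*C)^{-1}(I-z^{-1}C^*). \tag{2.2}$$

This is the solution with numerator $P=1$. The main theorems allow any positive trigonometric polynomial of degree at most one as numerator. We return to this example in Remark 4.4.

## 3. The interpolation problem

We write $\int f$ for $\frac1{2\pi}\int_{-\pi}^{\pi}f(e^{i\theta})\,d\theta$. For rational $F$, put $F^*(z):=F(1/\bar z)^*$ and $\Re F:=\frac12(F+F^*)$. Inequalities between Hermitian matrix functions are understood pointwise on the unit circle, and for such functions $\langle A,B\rangle:=\int\operatorname{tr}(AB)$.

### 3.1. The class $\mathcal F_+(n)$

Let $\mathcal F_+(n)$ consist of the rational $\ell\times\ell$ functions $F$, analytic in the closed unit disc, for which

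$$\Re F=V^*V,\qquad V=\rho R^{-1}.$$

Here $\rho$ is a scalar polynomial and $R$ a matrix polynomial, both of degree at most $n$, and neither $\rho$ nor $\det R$ vanishes in the closed disc.

We use the classical *matrix Fejér–Riesz theorem* (see [7]), only to translate definitions. It states that a matrix trigonometric polynomial $q\ge0$ of degree at most $n$ equals $RR^*$ for a square matrix polynomial $R$ of degree at most $n$. If $q>0$, then $R$ can be chosen with $\det R\neq0$ in the closed disc.

### 3.2. Problem formulation

Let $z_0=0,z_1,\dots,z_n$ be points in the open unit disc, with equal points listed consecutively. Let $\mathcal W=(W_0,\dots,W_n)$ be complex $\ell\times\ell$ matrices, with $W_0$ Hermitian. An *interpolant* is a function $F$ satisfying

$$\frac1{j!}F^{(j)}(z_k)=W_{k+j},\qquad j=0,\dots,\nu-1, \tag{3.1}$$

for each maximal block $z_k=\dots=z_{k+\nu-1}$. For such a block, set

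$$\alpha_k(z):=\frac{z+z_k}{z-z_k},\qquad \alpha_{k+j}(z):=\frac{2z}{(z-z_k)^{j+1}},\quad j=1,\dots,\nu-1.$$

In particular, $\alpha_0=1$.

Suppose that $\Phi$ is rational, and is Hermitian and free of poles on the circle. Its Herglotz transform

$$F(z)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{e^{i\theta}+z}{e^{i\theta}-z}\,\Phi(e^{i\theta})\,d\theta \tag{3.2}$$

is the unique function analytic in the closed disc with $\Re F=\Phi$ and $F(0)$ Hermitian. Partial fractions show that it is rational. Differentiating (3.2), we see that (3.1) is equivalent to

$$\int\alpha_k\Phi=W_k,\qquad k=0,\dots,n. \tag{3.3}$$

Let $\mathcal Q(\ell,n)$ be the real vector space of pseudo-polynomials

$$Q=\Re\sum_{k=0}^nQ_k\alpha_k,\qquad Q_k\in\mathbb C^{\ell\times\ell},\quad Q_0=Q_0^*.$$

Let $\mathcal Q_+(\ell,n)$ be the open cone of those with $Q>0$. It contains $I$. Put $\tau(z):=\prod_{k=1}^n(1-\bar z_kz)$.

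**Lemma 3.1.** *The coefficients $Q_k$ are determined by $Q$, and $Q\mapsto\tau\tau^*Q$ is a bijection from $\mathcal Q(\ell,n)$ onto the Hermitian trigonometric polynomials of degree at most $n$. A rational $F$, analytic in the closed disc, belongs to $\mathcal F_+(n)$ if and only if*

$$\Re F=PQ^{-1}\quad\text{for some }P\in\mathcal Q_+(1,n),\ Q\in\mathcal Q_+(\ell,n). \tag{3.4}$$

*Proof.* The functions $\alpha_k^*$ have no poles in the disc, whereas $\alpha_1,\dots,\alpha_n$ have linearly independent principal parts there. Hence $Q$ determines its coefficients, and $\dim\mathcal Q(\ell,n)=(2n+1)\ell^2$. Each $\tau^*\alpha_k$ is a polynomial in $z^{-1}$ of degree at most $n$. Thus multiplication by $\tau\tau^*$ maps injectively into the stated space, which has the same dimension. Finally, $V^*V=\rho\rho^*(RR^*)^{-1}$, so the last assertion follows from the Fejér–Riesz theorem, with $\tau\tau^*P=\rho\rho^*$ and $\tau\tau^*Q=RR^*$. □

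The data define a linear functional

$$L(Q):=\operatorname{Re}\sum_{k=0}^n\operatorname{tr}(Q_kW_k)$$

on $\mathcal Q(\ell,n)$, denoted by $\langle Q,W\rangle$ in [1]. For integrable Hermitian $\Phi$ and $H\in\mathcal Q(\ell,n)$, we have $\langle H,\Phi\rangle=\operatorname{Re}\sum_k\operatorname{tr}\big(H_k\int\alpha_k\Phi\big)$. Consequently, (3.3) is equivalent to

$$\langle H,\Phi\rangle=L(H)\quad\text{for all }H\in\mathcal Q(\ell,n). \tag{3.5}$$

### 3.3. The generalized Pick condition

**Definition 3.2.** The sequence $\mathcal W$ is *positive* if $L(Q)>0$ for every nonzero $Q\ge0$ in $\mathcal Q(\ell,n)$. The set of positive sequences is denoted by $\mathfrak W_+(\ell,n)$.

By (3.5), the moments of any density $\Phi>0$ form a positive sequence.

The generalized Pick matrix of [1] represents the Hermitian form $\gamma\mapsto L(\gamma\gamma^*)$ on the functions $\gamma=r/\tau$, where $r$ is a vector polynomial of degree at most $n$. By Lemma 3.1 and the Fejér–Riesz theorem, every $Q\ge0$ is a sum of such products $\gamma\gamma^*$. Hence $\mathcal W$ is positive exactly when its Pick matrix is positive definite.

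## 4. Main theorems

Let $\mathcal S_+^{\ell\times\ell}$ be the class of measurable $\Phi>0$ with $\Phi$ and $\Phi^{-1}$ bounded, identified when equal almost everywhere. For $P\in\mathcal Q_+(1,n)$, define

$$\mathbb I_P(\Phi):=\int P\log\det\Phi,\qquad \mathbb J_P(Q):=L(Q)-\int P\log\det Q.$$

The next two statements are Theorems 4.1 and 4.2 of [1], with the corrections explained in Remark 4.4.

**Theorem 4.1.** *Let $\mathcal W$ be positive. For each $P\in\mathcal Q_+(1,n)$, the functional $\mathbb I_P$ has a unique maximizer among the $\Phi\in\mathcal S_+^{\ell\times\ell}$ satisfying (3.3). It has the form*

$$\hat\Phi=P\hat Q^{-1},\qquad \hat Q\in\mathcal Q_+(\ell,n),$$

*and its Herglotz transform $F_P$ is an interpolant in $\mathcal F_+(n)$.*

*Call $P$ reduced if there is no point of $\mathbb C\setminus\{0\}$ at which both $\tau\tau^*P$ and the matrix $\tau\tau^*\hat Q$ vanish. Then every interpolant in $\mathcal F_+(n)$ equals $F_P$ for exactly one reduced $P$ with $\int P=1$.*

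**Theorem 4.2.** *Let $\mathcal W$ be positive and $P\in\mathcal Q_+(1,n)$. Then the function $\hat Q$ of Theorem 4.1 is the unique minimizer of $\mathbb J_P$ on $\mathcal Q_+(\ell,n)$. The map*

$$\mathcal I:\mathcal Q_+(\ell,n)\to\mathfrak W_+(\ell,n),\qquad \mathcal I(Q):=\Big(\int\alpha_kPQ^{-1}\Big)_{k=0}^n,$$

*is a $C^\infty$ diffeomorphism, and $\hat Q$ depends smoothly on $(P,\mathcal W)$.*

Since positivity is necessary for (3.3), we also recover Theorem 3.1 of [1].

**Corollary 4.3.** *There is an interpolant in $\mathcal F_+(n)$ if and only if $\mathcal W$ is positive.*

**Remark 4.4.** Our formulation differs from the literal one in [1] in three places. Example (2.1) shows that each change is needed.

(a) In [1], positivity is tested only against $Q>0$. For $\ell=1$ and $C=1$, the functional $L(Q)=Q(1)$ passes that test. However, $L(1-\cos\theta)=0$, so no positive density has these moments. Definition 3.2 is the Pick condition intended in [1, Corollary 3.3].

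(b) In [1], $W_0$ and $Q_0$ are real and symmetric. For $C=\frac12\begin{bmatrix}1&0\\ i&0\end{bmatrix}$ and $P=1$, the solution (2.2) has $Q_0=\operatorname{diag}(2,1)+2CC^*$, which is not real although $W_0=I$. We therefore allow both to be Hermitian. If the data are self-conjugate and $P(e^{i\theta})$ is even in $\theta$, then $\mathbb J_P$ is invariant under $Q(z)\mapsto\overline{Q(\bar z)}$, and $\hat Q_0$ is real by uniqueness.

(c) In [1], the correspondence $P\mapsto F_P$ is called one-one without qualification. However, positive multiples of $P$ give the same interpolant. Moreover, for $C=0$ every $P$ gives $\hat Q=PI$ and $F_P=I$. Normalization and reduction remove exactly these ambiguities.

## 5. Proofs by maximization over a compact set

Throughout this section, $\mathcal W$ is positive and $P\in\mathcal Q_+(1,n)$.

### 5.1. Existence

**Proposition 5.1.** *There is a $\hat Q\in\mathcal Q_+(\ell,n)$ with $\mathcal I(\hat Q)=\mathcal W$.*

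*Proof.* Equip $\mathcal Q(\ell,n)$ with the norm $\max_\theta\|Q\|+\max_\theta\|dQ/d\theta\|$. On the compact set of $Q\ge0$ of norm one, $L$ has a positive minimum $c$. Hence every $Q\ge0$ with $L(Q)=L(I)$ has norm at most $M:=L(I)/c$. Since $1/|\theta|$ is not integrable, we can fix $\varepsilon\in(0,1)$ such that

$$\frac{\min P}{2\pi}\int_{-\pi}^{\pi}\frac{d\theta}{\varepsilon+M|\theta|}>\ell\int P. \tag{5.1}$$

The set

$$K:=\{Q\in\mathcal Q(\ell,n)\mid Q\ge\varepsilon I,\ L(Q)=L(I)\}$$

is compact and convex, and it contains $I$. Let $Q$ maximize the smooth function $\int P\log\det Q$ over $K$. The derivative of this function at $Q$ in the direction $H$ is

$$D(H):=\langle H,PQ^{-1}\rangle.$$

The segment from $Q$ to $I$ lies in $K$, so $D(I-Q)\le0$. That is,

$$\int P\operatorname{tr}Q^{-1}\le\ell\int P. \tag{5.2}$$

Suppose that $v^*Q(e^{i\theta_0})v=\varepsilon$ for some $\theta_0$ and some unit vector $v$. Then the smallest eigenvalue of $Q(e^{i(\theta_0+\theta)})$ is at most $\varepsilon+M|\theta|$, so

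$$\operatorname{tr}Q(e^{i(\theta_0+\theta)})^{-1}\ge\frac1{\varepsilon+M|\theta|}.$$

By (5.1), this contradicts (5.2). Hence $Q>\varepsilon I$ on the whole circle.

It follows that, whenever $L(H)=0$, we have $Q+tH\in K$ for all small $|t|$, and so $D(H)=0$. Therefore $D=\lambda L$, where $\lambda=D(I)/L(I)>0$. With $\hat Q:=\lambda Q$, the density $P\hat Q^{-1}$ satisfies (3.5). □

### 5.2. Optimality and uniqueness

**Proposition 5.2.** *Let $\hat Q\in\mathcal Q_+(\ell,n)$ satisfy $\mathcal I(\hat Q)=\mathcal W$. Then $\hat\Phi:=P\hat Q^{-1}$ is the unique maximizer in Theorem 4.1, and $\hat Q$ is the unique minimizer of $\mathbb J_P$. In particular, there is only one such $\hat Q$.*

*Proof.* Let $\Phi\in\mathcal S_+^{\ell\times\ell}$ satisfy (3.3), and let $Q\in\mathcal Q_+(\ell,n)$. Put $X:=P^{-1}Q^{1/2}\Phi Q^{1/2}$ and $\kappa:=\ell\int P(\log P-1)$. Since $L(Q)=\langle Q,\Phi\rangle$,

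$$\mathbb J_P(Q)+\kappa-\mathbb I_P(\Phi)=\int P\,(\operatorname{tr}X-\ell-\log\det X).$$

Apply $x-1-\log x\ge0$ to the eigenvalues of $X$. The right side is nonnegative, and it vanishes exactly when $X=I$, that is, $\Phi=PQ^{-1}$, almost everywhere. Hence

$$\mathbb I_P(\Phi)\le\mathbb J_P(\hat Q)+\kappa=\mathbb I_P(\hat\Phi)\le\mathbb J_P(Q)+\kappa.$$

The first inequality is strict unless $\Phi=\hat\Phi$, and the second is strict unless $Q=\hat Q$. □

### 5.3. Smoothness

*Proof of Theorem 4.2.* Propositions 5.1 and 5.2 give the assertion about the minimizer and show that $\mathcal I$ is a bijection onto $\mathfrak W_+(\ell,n)$. By differentiation under the integral sign, $\mathcal I(Q)$ is smooth in $(P,Q)$. Its derivative with respect to $Q$ in the direction $H$ is the moment sequence of $-PQ^{-1}HQ^{-1}$. If this sequence vanishes, then

$$0=\langle H,PQ^{-1}HQ^{-1}\rangle=\int P\operatorname{tr}\big[(Q^{-1/2}HQ^{-1/2})^2\big],$$

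so $H=0$. The space of data and $\mathcal Q(\ell,n)$ have the same dimension, so the derivative is invertible. By the local inverse function theorem, $\mathfrak W_+(\ell,n)$ is open and $\mathcal I^{-1}$ is smooth. The implicit function theorem, applied to $\mathcal I(Q)=\mathcal W$, gives joint smoothness in $(P,\mathcal W)$. □

### 5.4. The parameterization

*Proof of Theorem 4.1.* The assertions about $\hat\Phi$ follow from Propositions 5.1 and 5.2. By (3.3) and Lemma 3.1, $F_P$ is an interpolant in $\mathcal F_+(n)$.

Conversely, let $F\in\mathcal F_+(n)$ be an interpolant. In any representation (3.4) we have $\mathcal I(Q)=\mathcal W$, so $Q=\hat Q$ and $F=F_P$. It remains to show that exactly one representation is reduced and normalized.

Put $p:=\tau\tau^*P$ and $q:=\tau\tau^*Q$. If both vanish at $a\ne0$, then $|a|\ne1$, and by Hermitian symmetry both vanish at $1/\bar a$. Divide them by $(z-a)(z^{-1}-\bar a)$, which is positive on the circle. By Lemma 3.1, this gives another representation (3.4), with $p$ and $q$ of lower degree. After finitely many steps and a rescaling, $P$ is reduced and $\int P=1$.

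If $(p,q)$ and $(\tilde p,\tilde q)$ both come from reduced representations, then $\tilde pq=p\tilde q$. At each zero of $p$ in $\mathbb C\setminus\{0\}$, some entry of $q$ is nonzero. Hence $\tilde p/p$ has no poles in $\mathbb C\setminus\{0\}$, and by symmetry it has no zeros there. It is thus a monomial and, being positive on the circle, a constant. The normalization makes this constant one. □

## 6. Conclusions

The main theorems of [1], corrected as in Remark 4.4, follow from one maximization over a compact set, the inequality $\log x\le x-1$, and the local inverse function theorem. The existence proof uses only that $P$ is continuous and positive, that $L$ is positive, and that $\mathcal Q(\ell,n)$ is a finite-dimensional space of continuously differentiable Hermitian functions containing $I$. Rationality is needed only to pass between spectral densities and interpolants.
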